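# Sharp Gaps and Fast Local Optimization for the Diagonally Loaded Relaxation of Diversity-Aware Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware retrieval of $k$ out of $n$ passages, with unit embeddings in $\mathbb R^d$, can be posed as a cardinality-constrained binary quadratic program. Lu and Sidiropoulos (2026) proved that its diagonally loaded relaxation is tight for loading $\lambda\ge2$. We determine the worst-case relaxation gap, in units of the diversity weight, for every $k$ and every $\lambda$ outside a window of width $1/k$. The gap is $1-\lambda/2$ for $1\le\lambda\le2$ and $(1-\lambda)k$ for $\lambda\le1-1/k$. Inside the window we determine it to within $7/k$. As a consequence, their penalty $2s$, where $s=\sum_i x_i(1-x_i)$, can be lowered to $\min\{2s,s+\frac12\}$ without losing tightness. This is optimal among concave functions of $s$, up to an additive $\frac12$. We also give a randomized algorithm that finds an exact integral local maximizer in $\widetilde O(n(d+k))$ operations. It requires a constant margin between the loading and a known bound on the pairwise cosine distances, as holds for $\lambda=2$ and nonnegative similarities.

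## 1 Introduction

A retrieval-augmented language model (Lewis et al., 2020) reads only a limited number of passages, so these should be relevant to the query without repeating one another. The usual tools for choosing them are Maximal Marginal Relevance (MMR; Carbonell & Goldstein, 1998) and greedy inference for determinantal point processes (Chen et al., 2018). Both scan the pool once per selected passage, at a cost of order at least $nkd$.

Lu and Sidiropoulos (2026) instead formulate the task as a cardinality-constrained binary quadratic program (CCBQP). They load the diagonal of the quadratic term with a parameter $\lambda$ and drop the integrality constraint. Their main theorem states that this relaxation is tight when $\lambda\ge2$. If, in addition, no two embeddings are antipodal, they show that local maximizers are integral, and that Frank–Wolfe reaches such a maximizer in one step once it is close enough.

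Two questions remain. First, a larger loading creates more local maximizers, so one would like to know how much of it is needed and what is lost below $2$. Second, their convergence theorem is local. It bounds neither the time needed to reach a local maximizer nor the quality of the point reached.

We obtain the following results. Objective values are measured in units of the weight on the diversity term.

- **Tightness Analysis:** We compute the worst-case relaxation gap exactly, except for $1-1/k<\lambda<1$, where we compute it to within $7/k$. The threshold $2$ is sharp for every $k$, but halving the loading costs at most $\frac12$, whatever $n$, $d$ and $k$ are. This yields a tight relaxation whose penalty is asymptotically half as large away from the vertices. No concave function of the same penalty term does better by more than $\frac12$.

- **Landscape Analysis:** For every $\lambda>1$, a stationary point with more than $\lambda/(\lambda-1)$ fractional entries is a strict saddle. For every $\lambda>0$, all stationary points are within $2\lambda k$ of the optimum. Both bounds are sharp, and neither needs an assumption on the angles between embeddings.

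- **Global Exact Convergence:** Suppose that $\lambda$ exceeds a known bound on the pairwise cosine distances by a constant. Then a new randomized algorithm finds an exact integral local maximizer in $\widetilde O(n(d+k))$ operations, where $\widetilde O$ hides logarithmic factors. For $k\le d$, this is nearly linear in the input size.

## 2 Problem Formulation

Let $E\in\mathbb R^{n\times d}$ have unit rows $e_1,\dots,e_n$, let $q$ be a unit query, and put $c=Eq$. Fix $1\le k<n$ and a trade-off parameter $\theta\in[0,1)$. Write
$$\mathcal P=\{x\in[0,1]^n:\mathbf 1^{\mathsf T}x=k\},\qquad \mathcal B=\mathcal P\cap\{0,1\}^n .$$
The CCBQP of Lu and Sidiropoulos (2026) and its relaxation are
$$\max_{x\in\mathcal B}\ \theta(k-1)c^{\mathsf T}x+(1-\theta)x^{\mathsf T}(I-EE^{\mathsf T})x, \tag{1}$$
$$\max_{x\in\mathcal P}\ f_\lambda(x)=\theta(k-1)c^{\mathsf T}x+(1-\theta)x^{\mathsf T}(\lambda I-EE^{\mathsf T})x. \tag{2}$$
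On $\mathcal B$ the two objectives differ by a constant. The relaxation is *tight* if $f_\lambda$ has the same maximum on $\mathcal P$ as on $\mathcal B$.

We work with an equivalent minimization problem. Put $b=\frac{\theta(k-1)}{1-\theta}c$ and
$$h(x)=\|E^{\mathsf T}x\|^2-b^{\mathsf T}x,\qquad s(x)=\sum_i x_i(1-x_i),\qquad g_\lambda=h+\lambda s .$$
On $\mathcal P$ we have $f_\lambda=(1-\theta)(\lambda k-g_\lambda)$. Thus (1) asks for $h^*=\min_{\mathcal B}h$, and the local maximizers of (2) are the local minimizers of $g_\lambda$. The *gap* of an instance is
$$h^*-\min_{\mathcal P}g_\lambda=\frac{\max_{\mathcal P}f_\lambda-\max_{\mathcal B}f_\lambda}{1-\theta}\ \ge 0 .$$
Let $\Gamma_k(\lambda)$ be its supremum over all $n,d,E,q$ and $\theta$. In this notation, Theorem 2.1 of Lu and Sidiropoulos (2026) says that $\Gamma_k(\lambda)=0$ for $\lambda\ge2$. It is the last case of the formula below.

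**Theorem 2.1 (Worst-Case Relaxation Gap).** *For every $k\ge1$,*
$$\Gamma_k(\lambda)=\begin{cases}(1-\lambda)k, & \lambda\le 1-1/k,\\ 1-\lambda/2, & 1\le\lambda\le2,\\ 0, & \lambda\ge2.\end{cases}$$
*In the remaining range, write $\lambda=1-\alpha/k$ with $0<\alpha<1$. Then*
$$0\ \le\ \Gamma_k(\lambda)-\max\Big\{\frac12,\ \frac{(1+\alpha)^2}{4}\Big\}\ \le\ \frac7k .$$
*The upper bounds hold for an arbitrary relevance vector $c\in\mathbb R^n$.*

*Proof.* See Appendix A. ∎

The relaxation therefore has two thresholds. Tightness on all instances begins at $\lambda=2$, while a gap bounded independently of $k$ begins at $\lambda=1$. For scale, the two terms of (1) can be of order $k^2$.

Although the coefficient $2$ cannot be lowered, the penalty $2s$ can. Call $\varphi:[0,k)\to\mathbb R$ a *tight penalty* if $\varphi(0)=0$ and
$$\min_{x\in\mathcal P}\ \big[h(x)+\varphi(s(x))\big]=h^*$$
on every instance with budget $k$.

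**Corollary 2.2 (Least Tight Penalty).** *The function $\varphi_k(s)=\inf_{\lambda\in\mathbb R}[\lambda s+\Gamma_k(\lambda)]$ is the pointwise smallest concave tight penalty. It satisfies $\varphi_k(s)=2s$ for $s\le\frac12$, and $s\le\varphi_k(s)\le s+\frac12$ throughout $[0,k)$. In particular, $\min\{2s,s+\frac12\}$ is a tight penalty for every $k$.*

*Proof.* See Appendix B. ∎

We next extend the landscape analysis below $\lambda=2$. A point $x\in\mathcal P$ is *stationary* if $\nabla f_\lambda(x)^{\mathsf T}(y-x)\le0$ for all $y\in\mathcal P$. It is a *strict saddle* if, in addition, $f_\lambda$ has zero slope and positive curvature along some feasible direction.

**Theorem 2.3 (Landscape).** *The following statements hold for (2).*

*(a) If $\lambda>1$, every stationary point with more than $\lambda/(\lambda-1)$ fractional entries is a strict saddle. For every integer $m$ with $k<m\le\lambda/(\lambda-1)$, some instance has a global maximizer with $m$ fractional entries.*

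*(b) If $\lambda\ge1$, the fractional entries of any local maximizer $x$ can be rounded to give $y\in\mathcal B$ with $h(y)\le g_\lambda(x)+\max\{0,1-\lambda/2\}$.*

*(c) If $\lambda>0$, every stationary point satisfies $g_\lambda(x)\le h^*+2\lambda k$. For $k\ge2$, the term $2\lambda k$ cannot be reduced, even for strict integral local maximizers.*

*Proof.* See Appendix C. ∎

Parts (b) and (c) show what a smaller loading buys. A local maximizer at $\lambda=2$ can lose nearly $4k$. Every local maximizer at $\lambda=1$ has a rounding that loses at most $2k+\frac12$.

## 3 Optimization Algorithm

Let $\lambda_0\in[0,2]$ be a known bound on the cosine distances, so that $e_i^{\mathsf T}e_j\ge1-\lambda_0$ for all $i,j$. The value $\lambda_0=2$ is always valid, and $\lambda_0=1$ is valid when similarities are nonnegative. In this section we assume $\lambda>\lambda_0$ and define the *margin* $\delta=\min\{1,\lambda-\lambda_0\}$.

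For a $k$-set $S$, write $h(S)=h(\mathbf 1_S)$ and $a(S)=\nabla h(\mathbf 1_S)=2EE^{\mathsf T}\mathbf 1_S-b$. Algorithm 1 improves $S$ by swaps, guided by an approximation $\hat a$ of $a(S)$.

> **Algorithm 1: Multilevel Swap Search for (2)**
>
> 1. Let $S$ index the $k$ largest entries of $b$, and set $J=\lceil\log_2(k/\delta)\rceil$.
> 2. For $\eta=2^J\delta,\,2^{J-1}\delta,\dots,\delta$, run one *phase*:
>    - Set $L=\lfloor\log_2(4k(1+1/\eta))\rfloor+1$ and $\varepsilon=\eta/(4L)$.
>    - Compute $a(S)$ exactly and call Search$(L,S,a(S))$.
>    - Replace $S$ by the set at which the phase ends, or by the returned set if the call returns.
> 3. Output $S$.
>
> **Search$(0,S,\hat a)$**
>
> 1. Choose $i\in S$ maximizing $\hat a_i$ and $j\notin S$ minimizing $\hat a_j$.
> 2. If $\hat a_i-\hat a_j<2\lambda_0+\frac32\eta$, abandon all pending calls and end the phase at $S$.
> 3. Otherwise return $S-i+j$.
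>
> **Search$(\ell,S,\hat a)$, for $\ell\ge1$**
>
> 1. $S'\leftarrow$ Search$(\ell-1,S,\hat a)$.
> 2. $\hat a'\leftarrow\hat a+{}$Estimate$(E^{\mathsf T}(\mathbf 1_{S'}-\mathbf 1_S))$.
> 3. $T\leftarrow$ Search$(\ell-1,S',\hat a')$.
> 4. Return Mix$(S,T)$.

**Sampled Gradient Updates.** Estimate$(\Delta)$ approximates $2E\Delta$. It returns $0$ if $\Delta=0$. Otherwise, one sample is the column $E_{:,p}$ multiplied by $2\|\Delta\|^2/\Delta_p$, where $p$ is drawn with probability $\Delta_p^2/\|\Delta\|^2$. The routine forms $R$ independent averages of $\lceil16\|\Delta\|^2/\varepsilon^2\rceil$ fresh samples each, and returns their coordinatewise median. For a target failure probability $\beta$, we put $N=16k(J+1)/\delta$ and let $R$ be the least odd integer with $R\ge8\ln(nN/\beta)$.

**Mixing.** An update is expensive when the sum of the selected embeddings has moved far. Mix ensures that a long move is accompanied by a large gain.

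Given $S$ and $T$, pair $S\setminus T$ with $T\setminus S$ to obtain swaps $(i_1,j_1),\dots,(i_m,j_m)$, and put $u_p=e_{j_p}-e_{i_p}$. Choose signs $\sigma_p\in\{\pm1\}$ in order, so that $\sigma_pu_p$ has nonpositive inner product with $\sum_{p'<p}\sigma_{p'}u_{p'}$. Let $U_+$ and $U_-$ be obtained from $S$ by making the swaps of positive and of negative sign, respectively. Mix$(S,T)$ returns whichever of $T,U_+,U_-$ has the smallest value of $h$.

**Convergence Analysis.** We count arithmetic operations, comparisons and uniform random draws at unit cost.

**Theorem 3.1 (Global Exact Convergence).** *Let $\lambda>\lambda_0$, $\beta\in(0,\frac12)$ and $\Lambda=\log_2(2k/\delta)$. With probability at least $1-\beta$, Algorithm 1 uses*
$$O\Big(nd\,\Lambda+\frac{nk\,\Lambda^3}{\delta^3}\log\frac{n}{\delta\beta}+\frac{kd\,\Lambda^2}{\delta}\Big)$$
*operations and outputs a set $S$ such that $\mathbf 1_S$ is a strict local maximizer of (2) and $h(S)\le h^*+2\lambda k$.*

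*Proof.* See Appendix D. ∎

For a constant margin, the cost is $\widetilde O(n(d+k))$ and only $O(1+\log k)$ exact gradients are computed. This covers every instance at any fixed $\lambda>2$. It covers $\lambda=2$ when the similarities are bounded away from $-1$ by a known constant, and every fixed $\lambda>1$ when they are nonnegative.

## 4 Discussion

**Related Work.** The closest work is Lu and Sidiropoulos (2026). Their tightness proof shifts mass between two coordinates, as in pipage rounding (Ageev & Sviridenko, 2004), and it also gives tightness for $\lambda\ge\lambda_0$. For Densest $k$-Subgraph, Lu et al. (2025; 2026) identify the least loading that is always tight. They also prove finite convergence of a saddle-escaping Frank–Wolfe method, with $O(k^2n^2)$ escape steps for a fixed loading in $(1,2)$. We know of no earlier determination of the curve $\Gamma_k$.

Our rounding distribution and its marginals are due to Sampford (1967), who also computed its joint inclusion probabilities. Gabler (1981) showed that its variance never exceeds that of sampling with replacement, which already gives $\Gamma_k(0)\le k$. We derive a closely related covariance bound and combine it with second-order optimality.

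Cevallos et al. (2016; 2017) study diversity maximization for distances of negative type, including cosine distance, by convex programming and by local search. Their local search gives a $(1-5/k)$-approximation under any matroid constraint, using $O(nk^2\log k)$ distance evaluations. A relative loss of order $1/k$ at local optima is therefore not new, and the upper bound in Theorem 2.3(c) uses the same convexity. The contribution of Theorem 3.1 is exact local optimality within the stated time.

Our estimator is the $\ell_2$ sampling of Clarkson et al. (2012), applied to differences as in Carmon et al. (2019). Maintaining a matrix–vector product at several scales is also known (van den Brand et al., 2020; Carmon et al., 2024). The maintenance cost in Carmon et al. (2024) is quadratic in the path length, which they control by averaging iterates. For order $k$ swaps, that cost would be of order $nk^2$. Mix reduces it to order $nk$, up to logarithms. Rounding a midpoint by choosing signs, as Mix does, is a standard step in discrepancy theory (Lovász et al., 1986).

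**Limitations.** First, Theorem 2.1 leaves an uncertainty of $7/k$ when $1-1/k<\lambda<1$. The theorem is a worst-case statement over all dimensions, and a particular pool may have a smaller gap. The penalty of Corollary 2.2 equals $2s$ near the vertices, so it does not remove any integral local maximizer.

Second, Theorem 3.1 concerns a new algorithm and says nothing about unmodified Frank–Wolfe. Its cost grows polynomially in $1/\delta$. We have run no experiments, and the logarithmic factors may outweigh the savings at current retrieval sizes.

## 5 Conclusion

Loading $2$ is necessary for the quadratic relaxation of diversity-aware retrieval to be tight on all instances, but loading $1$ already leaves a gap of at most $\frac12$. This gives a tight penalty that is optimal among concave functions of $s$ up to an additive $\frac12$. Under a constant margin, and for $k\le d$, an exact integral local maximizer can be found in randomized nearly linear time.

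## A Proof of Theorem 2.1

Let $x\in\mathcal P\setminus\mathcal B$ and $F=\{i:0<x_i<1\}$. Put $m=|F|$ and $r=\sum_{i\in F}x_i$. Then $m\ge2$, and $r$ is an integer with $1\le r\le k$. For $i\in F$ put $v_i=x_i(1-x_i)$, so that
$$s=s(x)=\sum_{i\in F}v_i=r-\|x_F\|^2 .$$
Let $W$ be the Gram matrix of $(e_i)_{i\in F}$, and let $M=W-\lambda I$. We write $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices.

**Lemma A.1.** *There is a random $X\in\mathcal B$ that agrees with $x$ outside $F$ and has mean $x$, and a vector $\kappa\ge0$ with $\sum_i\kappa_i\le1-s/r$, such that $C=\operatorname{Cov}(X_F)$ satisfies*
$$C\preceq\tfrac12I\qquad\text{and}\qquad C\preceq\operatorname{diag}(v+\kappa).$$

*Proof.* All sets and indices in this proof lie in $F$. The letters $S$ and $T$ denote sets of sizes $r$ and $r-1$, respectively. For $A\subseteq F$, put $p(A)=\prod_{i\in A}x_i\prod_{i\notin A}(1-x_i)$. Sampford's distribution is
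$$\Pr[X_F=\mathbf 1_S]=\frac{p(S)}Z\sum_{l\in S}(1-x_l)=\frac{p(S)}Z\sum_{l\notin S}x_l, \tag{3}$$
where $Z$ normalizes. The two sums agree because $\sum_lx_l=r$.

Let $\psi$ be any function on $r$-sets. Use the second form of (3) when $i\in S$ and the first when $i\notin S$. Since $p(T+l)(1-x_l)=p(T)x_l$ for $l\notin T$, we obtain
$$Z\,\mathbb E[(X_i-x_i)\psi]=\sum_{l\ne i}\ \sum_{T:\ i,l\notin T}x_ix_l\,p(T)\,[\psi(T+i)-\psi(T+l)].$$
Taking $\psi=1$ gives $\mathbb EX_i=x_i$, and hence $C_{ii}=v_i$. Taking $\psi=X_j$ with $j\ne i$ leaves only the terms with $l=j$, so
$$C_{ij}=-\frac{x_ix_j}{Z}\sum_{T:\ i,j\notin T}p(T)\le0. \tag{4}$$
The sample size is fixed, so $C\mathbf 1=0$. Therefore $2\operatorname{diag}(v)-C$ is diagonally dominant, and $C\preceq2\operatorname{diag}(v)\preceq\frac12I$.

Next let $\xi_T$ be $x_F$ with its entries in $T$ set to zero. Define
$$K=\frac1Z\sum_Tp(T)\,\xi_T\xi_T^{\mathsf T}\succeq0,\qquad \kappa_i=K_{ii}.$$
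By (4), $C=\operatorname{diag}(v+\kappa)-K$, which proves the second matrix inequality.

It remains to bound $\sum_i\kappa_i$. Put $\pi_i=\sum_{T\not\ni i}p(T)$. Then $\kappa_i=x_i^2\pi_i/Z$, and the first form of (3) gives $Z=\sum_ix_i\pi_i$. If $x_i\ge x_j$, replacing $j$ by $i$ in a set that contains $j$ but not $i$ cannot decrease $p$. Thus $\pi_i\le\pi_j$, and
$$0\ \ge\ \frac12\sum_{i,j}x_ix_j(x_i-x_j)(\pi_i-\pi_j)=r\sum_ix_i^2\pi_i-\|x_F\|^2Z .$$
Hence $\sum_i\kappa_i\le\|x_F\|^2/r=1-s/r$. ∎

Since $h$ is quadratic and $\operatorname{tr}C=s$, this rounding satisfies
$$h^*-g_\lambda(x)\ \le\ \mathbb Eh(X)-g_\lambda(x)=\langle W,C\rangle-\lambda s=\langle M,C\rangle. \tag{5}$$

If $x$ is a local minimizer of $g_\lambda$, then $M$ is positive semidefinite on $\mathbf 1^\perp\subset\mathbb R^F$. Indeed, every direction in that subspace is feasible with both signs, and the Hessian of $g_\lambda$ on $F$ is $2M$. The next lemma uses this condition.

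**Lemma A.2.** *Suppose that $M$ is positive semidefinite on $\mathbf 1^\perp$. For a positive vector $w\in\mathbb R^F$ with sum $\omega$, put*
$$\Phi(w)=(1-\lambda)\omega+\lambda\|w\|^2/\omega .$$
*Then $\Phi(w)\ge0$. If also $C\preceq\operatorname{diag}(w)$, then $\langle M,C\rangle\le\Phi(w)$.*

*Proof.* The matrix $A=\operatorname{diag}(w)-ww^{\mathsf T}/\omega$ satisfies
$$z^{\mathsf T}Az=\min_{t\in\mathbb R}\sum_iw_i(z_i-t)^2 .$$
So $A\succeq0$ and $A\mathbf 1=0$, which gives $\langle M,A\rangle\ge0$. Since $W\succeq0$ has unit diagonal,
$$\langle M,A\rangle=\omega-\frac{w^{\mathsf T}Ww}{\omega}-\lambda\Big(\omega-\frac{\|w\|^2}\omega\Big)\le\Phi(w).$$
Now suppose that $C\preceq\operatorname{diag}(w)$. Replacing $z$ by $z-t\mathbf 1$ does not change $z^{\mathsf T}Cz$, so $C\preceq A$. Also $(A-C)\mathbf 1=0$, and therefore $\langle M,A-C\rangle\ge0$. ∎

**Upper bounds.** Let $x$ minimize $g_\lambda$ on $\mathcal P$. If $x$ is integral, the gap is zero. Otherwise (5) and both lemmas apply.

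**Case 1: $\lambda\ge1$.** Take $w=\frac12\mathbf 1$. Since $m\ge2$,
$$\langle M,C\rangle\le\Phi(\tfrac12\mathbf 1)=\frac{(1-\lambda)m+\lambda}{2}\le1-\frac\lambda2. \tag{6}$$
Thus $\Gamma_k(\lambda)\le\max\{0,1-\lambda/2\}$.

**Case 2: $\lambda\le1-1/k$.** Because $W\succeq0$ has unit diagonal, Lemma A.1 gives $\langle W,C\rangle\le s+1-s/r$. By (5), the gap is at most
$$\frac sr\,(1-\lambda)r+\Big(1-\frac sr\Big)\le\max\{(1-\lambda)r,\,1\}\le(1-\lambda)k .$$

**Case 3: $\lambda=1-\alpha/k$ with $0<\alpha<1$.** Case 1 shows that $g_1\ge h^*-\frac12$ on all of $\mathcal P$. Since $g_\lambda(x)=g_1(x)-\alpha s/k$,
$$\text{gap}\le\frac12+\frac{\alpha s}k. \tag{7}$$
For a second bound, take $w=v+\kappa$. From $v_i\le\frac14$ and $\sum_i\kappa_i\le1$ we get $s\le\omega\le s+1$ and $\|w\|^2\le\|v\|^2+\frac32$. Lemma A.2 then yields
$$\text{gap}\le\frac1k+\frac{\alpha s}k+\frac{\|v\|^2}s+\frac3{2s}. \tag{8}$$
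Three ranges of $s$ cover all possibilities.

- *If $s\le6$,* then (7) is at most $\frac12+\frac6k$.

- *If $6<s<k/2$,* use $\|v\|^2/s\le\frac14$ in (8). The resulting bound is convex in $s$. At $s=6$ it is at most $\frac12+\frac7k$. At $s=k/2$ it equals $\frac14+\frac\alpha2+\frac4k\le\frac{(1+\alpha)^2}4+\frac4k$.

- *If $s\ge k/2$,* put $\tau=s/k$ and $y=\sum_i(v_i/s)(1-x_i)$. Jensen's inequality gives $\|v\|^2/s\le y(1-y)$. Cauchy–Schwarz gives $s^2\le r\sum_{i\in F}x_i(1-x_i)^2=rsy$, so $y\ge\tau\ge\frac12$. Hence (8) is at most
$$\alpha\tau+\tau(1-\tau)+\frac4k\le\frac{(1+\alpha)^2}4+\frac4k .$$

This proves all the upper bounds. None of them used the form of $b$.

**Lower bounds.** We use two families of instances.

*An antipodal pair.* Let $n=k+1$ and $\theta=\frac23$. Take embeddings $u$ and $-u$, for a unit vector $u\perp q$, together with $k-1$ copies of $q$. Up to a constant, $h(x)=\|E^{\mathsf T}x-(k-1)q\|^2$. The sum of all embeddings is $(k-1)q$, and every $k$-set omits one unit vector. So this expression equals $1$ on $\mathcal B$. It vanishes at $x=(\frac12,\frac12,1,\dots,1)$, where $s=\frac12$. Hence $\Gamma_k(\lambda)\ge1-\lambda/2$ for every real $\lambda$. The gap is continuous in the embeddings, so this bound on the supremum survives if exactly antipodal pairs are forbidden.

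*A regular simplex.* Take $n>k$ unit vectors with pairwise inner products $-1/(n-1)$, and a query orthogonal to all of them. Then $h=k(n-k)/(n-1)$ on $\mathcal B$. At $x=(k/n)\mathbf 1$ we have $h=0$ and $s=k(n-k)/n$. Therefore
$$\Gamma_k(\lambda)\ge k\Big(1-\frac kn\Big)\Big(1-\lambda+\frac1{n-1}\Big). \tag{9}$$
Letting $n\to\infty$ gives $\Gamma_k(\lambda)\ge(1-\lambda)k$ for every real $\lambda$.

Finally, let $\lambda=1-\alpha/k$ with $0<\alpha<1$. The antipodal pair gives $\Gamma_k(\lambda)\ge\frac12$. Put $\rho^*=(1-\alpha)/2$, $n=\lceil k/\rho^*\rceil$ and $\rho=k/n$. The right side of (9) equals
$$\frac{(1+\alpha)^2}4-(\rho^*-\rho)^2+\frac{\rho(1-\rho)}{n-1}.$$
Here $0\le\rho^*-\rho\le\frac1{2n}$ and $\frac1n\le\rho\le\frac12$. The subtracted term is thus at most $\frac1{4n^2}$, and the last term is at least $\frac1{2n^2}$. So $\Gamma_k(\lambda)\ge(1+\alpha)^2/4$. ∎

## B Proof of Corollary 2.2

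The lower bounds in Appendix A give $\Gamma_k(\lambda)\ge\max\{0,\,1-\lambda/2,\,(1-\lambda)k\}$ for all real $\lambda$. Splitting at $\lambda=1$ shows that $\lambda s+\Gamma_k(\lambda)\ge s$ for $0\le s<k$. Splitting at $\lambda=2$ shows that $\lambda s+\Gamma_k(\lambda)\ge2s$ for $0\le s\le\frac12$. The choices $\lambda=2$ and $\lambda=1$ give $\varphi_k(s)\le\min\{2s,s+\frac12\}$. This proves the stated estimates, including $\varphi_k(0)=0$.

As an infimum of affine functions, $\varphi_k$ is concave. It is tight because $h(x)+\lambda s(x)+\Gamma_k(\lambda)\ge h^*$ for all $x\in\mathcal P$ and all $\lambda$. Any larger function that vanishes at $0$ is then tight as well.

Now let $\varphi$ be a concave tight penalty, and let $s_0\in(0,k)$. Choose a supporting line $\lambda s+\gamma\ge\varphi(s)$ with equality at $s_0$. Tightness gives $g_\lambda+\gamma\ge h^*$ on every instance, so $\Gamma_k(\lambda)\le\gamma$. Hence $\varphi_k(s_0)\le\lambda s_0+\gamma=\varphi(s_0)$. ∎

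## C Proof of Theorem 2.3

For a $k$-set $S$, define $\mu(S)=\max_{i\in S}a_i(S)-\min_{j\notin S}a_j(S)$.

**Lemma C.1.** *We have $h(S)-h^*\le k\max\{\mu(S),0\}$. If $\lambda>0$ and $\mu(S)<2\lambda$, then $\mathbf 1_S$ is a strict local maximizer of (2).*

*Proof.* For $y\in\mathcal P$, put $t=\sum_{j\notin S}y_j=\sum_{i\in S}(1-y_i)\in[0,k]$. By convexity,
$$h(y)\ge h(S)+a(S)^{\mathsf T}(y-\mathbf 1_S)\ge h(S)-\mu(S)t,$$
which proves the first claim. Also $s(y)=\|y-\mathbf 1_S\|_1-\|y-\mathbf 1_S\|^2\ge2t-2t^2$. Thus
$$g_\lambda(y)-g_\lambda(\mathbf 1_S)\ge(2\lambda-\mu(S))t-2\lambda t^2,$$
and this is positive for all sufficiently small $t>0$. ∎

**Part (a).** Let $x$ be stationary with $m>\lambda/(\lambda-1)$ fractional entries. Then $\Phi(\frac12\mathbf 1)=((1-\lambda)m+\lambda)/2<0$. By Lemma A.2, some $z\in\mathbb R^F$ with $\mathbf 1^{\mathsf T}z=0$ has $z^{\mathsf T}Mz<0$. Both $z$ and $-z$ are feasible directions, so stationarity forces zero slope along $z$. The curvature of $f_\lambda$ along $z$ is $-2(1-\theta)z^{\mathsf T}Mz>0$.

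For sharpness, take the regular simplex with $n=m\le\lambda/(\lambda-1)$. Its Gram matrix acts on $\mathbf 1^\perp$ as multiplication by $m/(m-1)\ge\lambda$. So $g_\lambda$ is convex on $\mathcal P$. It is also symmetric, and hence is minimized at $(k/m)\mathbf 1$.

**Part (b).** If $x$ is integral, take $y=x$. Otherwise, note that (5) and (6) used only local optimality. They give $\mathbb Eh(X)\le g_\lambda(x)+1-\lambda/2$, so some outcome of $X$ is a suitable rounding.

**Part (c).** If $x$ is stationary and $y\in\mathcal P$, then
$$g_\lambda(y)-g_\lambda(x)=\nabla g_\lambda(x)^{\mathsf T}(y-x)+\|E^{\mathsf T}(y-x)\|^2-\lambda\|y-x\|^2\ge-2\lambda k,$$
because $\|y-x\|^2\le\|y\|^2+\|x\|^2\le2k$. Choosing $y$ optimal for (1) proves the bound.

For sharpness, fix $\zeta\in(0,\lambda)$ and a small angle $\phi>0$. Take $k$ copies of each of $(\cos\phi,\pm\sin\phi)$, and let $q=(0,1)$. Since $k\ge2$, we can choose $\theta$ so that $b$ equals $\pm(\lambda-\zeta)$ on the two groups. Let $S$ be the negative group. Then $\mu(S)=4k\sin^2\phi+2(\lambda-\zeta)<2\lambda$ when $\phi$ is small enough, so $\mathbf 1_S$ is a strict local maximizer. On the positive group, $h$ is smaller by $2k(\lambda-\zeta)$. Let $\zeta\to0$. ∎

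## D Proof of Theorem 3.1

**Lemma D.1.** *With probability at least $1-\beta/N$, Estimate$(\Delta)$ is within $\varepsilon$ of $2E\Delta$ in every coordinate. It takes $O(d+nR(1+\|\Delta\|^2/\varepsilon^2))$ operations.*

*Proof.* Assume $\Delta\ne0$. One sample has mean $2E\Delta$. Its $i$-th entry has second moment at most $4\|\Delta\|^2\|e_i\|^2=4\|\Delta\|^2$. By Chebyshev's inequality, a given entry of one average errs by more than $\varepsilon$ with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-R/8}\le\beta/(nN)$. A union bound over the entries proves the first claim.

An alias table for drawing $p$ takes $O(d)$ operations to build. Each sample then costs $O(n)$, and the medians cost $O(nR)$ in total. ∎

**Lemma D.2.** *Suppose that $h(T)\le h(S)$. Put $m=|T\setminus S|$ and $U=\mathrm{Mix}(S,T)$. Then $|U\setminus S|\le m$, $h(U)\le h(T)$, and*
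$$\|E^{\mathsf T}(\mathbf 1_U-\mathbf 1_S)\|^2\le4\big(h(S)-h(U)+m\big).$$

*Proof.* The first two claims follow from the definition of Mix. Put
$$D=\sum_pu_p,\qquad z=\frac12\sum_p\sigma_pu_p,\qquad G=h(S)-h(U)\ge0 .$$
The choice of signs gives $\|z\|^2\le\frac14\sum_p\|u_p\|^2\le m$. The pairs $(\mathbf 1_S,\mathbf 1_T)$ and $(\mathbf 1_{U_+},\mathbf 1_{U_-})$ have the same midpoint. Expanding $h$ about that midpoint gives
$$\frac{h(U_+)+h(U_-)}2=\frac{h(S)+h(T)}2-\frac{\|D\|^2}4+\|z\|^2 .$$
Hence $h(U)\le h(S)-\|D\|^2/4+m$, that is, $\|D\|^2\le4(G+m)$. This settles the case $U=T$. If $U=U_\pm$, the displacement is $D/2\pm z$, whose squared norm is at most $\|D\|^2/2+2m\le2G+4m$. ∎

*Proof of the theorem.* A phase makes fewer than $2^L\le8k(1+1/\eta)\le16k/\delta$ calls to Estimate, so any run makes at most $N$ such calls. Each call uses fresh randomness, so Lemma D.1 applies conditionally on the past. With probability at least $1-\beta$, all calls are therefore accurate. We assume this from now on.

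**Step 1: Gradient accuracy.** The call at level $L$ receives the exact gradient. Moving down one level adds at most one estimate. So a call at level $\ell$ receives $\hat a$ with $\|\hat a-a(S)\|_\infty\le(L-\ell)\varepsilon$, and at level $0$ the error is at most $\eta/4$.

If a level-$0$ call ends the phase, it follows that
$$\mu(S)<2\lambda_0+2\eta. \tag{10}$$
If it makes a swap, then $a_i(S)-a_j(S)\ge2\lambda_0+\eta$. Since $\|e_i-e_j\|^2\le2\lambda_0$,
$$h(S)-h(S-i+j)=a_i(S)-a_j(S)-\|e_i-e_j\|^2\ge\eta. \tag{11}$$

**Step 2: Completed calls.** Consider a level-$\ell$ call with input $S$ that returns $U$. Its gain $G=h(S)-h(U)$ and displacement $\Delta=E^{\mathsf T}(\mathbf 1_U-\mathbf 1_S)$ satisfy
$$|U\setminus S|\le2^\ell,\qquad G\ge2^\ell\eta,\qquad\|\Delta\|^2\le4(G+2^\ell)\le4G(1+1/\eta). \tag{12}$$
For $\ell=0$, this follows from (11) and $\|\Delta\|\le2$. For $\ell\ge1$, induction on the two subcalls gives $|T\setminus S|\le2^\ell$ and $h(S)-h(T)\ge2^\ell\eta$. Lemma D.2 then gives (12).

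**Step 3: Correctness.** We show by induction that every phase starts with $\mu(S)\le2\lambda_0+4\eta$. For the initial set, $b_i\ge b_j$ whenever $i\in S$ and $j\notin S$. So in the first phase,
$$a_i(S)-a_j(S)\le2(e_i-e_j)^{\mathsf T}E^{\mathsf T}\mathbf 1_S\le4k\le4\eta .$$
Suppose that the bound holds at the start of a phase. Lemma C.1 and $\lambda_0\le2$ give
$$h(S)-h^*\le H:=4k(1+\eta).$$
Since $2^L\eta>H$, (12) shows that the top call cannot return. The phase therefore ends at a set satisfying (10). This is the required bound for the next phase, in which $\eta$ is halved.

The last phase has $\eta=\delta$, so the output satisfies $\mu(S)<2\lambda_0+2\delta\le2\lambda$. By Lemma C.1, it is a strict local maximizer and $h(S)\le h^*+2\lambda k$.

**Step 4: Cost.** Fix a phase and a level $\ell$. Between the return of one level-$\ell$ call and the start of the next, the current set changes only through Mix, which does not increase $h$. The gains of the completed level-$\ell$ calls therefore sum to at most $H$.

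Each call to Estimate receives the displacement of a different completed call, at one of the levels $0,\dots,L-1$. By (12), the arguments of Estimate in this phase satisfy
$$\sum\frac{\|\Delta\|^2}{\varepsilon^2}\le\frac{4LH(1+1/\eta)}{\varepsilon^2}=256\,kL^3\,\frac{(1+\eta)^2}{\eta^3}.$$

Store $E^{\mathsf T}\mathbf 1_S$ and $b^{\mathsf T}\mathbf 1_S$ with each set. Apart from its subcalls and Estimate, a level-$\ell$ call then costs $O(n+2^\ell d)$, and there are at most $2^{L-\ell}$ such calls. Adding the exact gradient and using Lemma D.1, the phase costs
$$O\Big(nd+2^L(nR+Ld)+nRkL^3\,\frac{(1+\eta)^2}{\eta^3}\Big).$$
There are $O(\Lambda)$ phases, with $L=O(\Lambda)$ in each, and $R=O(\log\frac n{\delta\beta})$. Summing over $\eta=\delta,2\delta,\dots,2^J\delta$ gives $\sum2^L=O(k\Lambda/\delta)$ and $\sum(1+\eta)^2/\eta^3=O(\delta^{-3})$. Initialization costs $O(nd)$. Together these give the stated bound. ∎
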